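# A Short Proof of Fast Bellman Updates for Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Petrik and Wiesemann (2018) showed that a homotopy method computes nature's entire response function for a weighted $L_1$ ambiguity set, and they derived fast exact Bellman updates from it. Their proof classifies the bases of a parametric linear program. We give an elementary proof that rests on one invariant. Every probability is split between two bins, every bin has a height, and the algorithm keeps the bins above a certain level empty and those below it full. The proof needs neither bases nor strong duality. It also covers tied slopes and the elimination of dominated receivers. For $s$-rectangular sets, one further inequality certifies both the value found by bisection and an optimal policy.

## 1. Introduction

In a robust Markov decision process (RMDP), an adversarial nature selects the transition probabilities from an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). When a weighted $L_1$ norm defines this set, every Bellman update is a linear program (LP). Ho et al. (2018) solve this LP exactly in time $\mathcal O(CSA\log(CSA))$, for $S$ states, $A$ actions and $C$ distinct weights. Their central result is Theorem 1: a single pass through a sorted list of mass transfers yields nature's optimal response for every budget.

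Our contribution is a short proof of that theorem, for the same algorithm and for arbitrary positive weights. We put a price on the budget and let the price fall. Nature's problem then amounts to filling the lowest of $2S$ bins, and each step of the algorithm pours one bin into another at the moment their heights cross. We also prove the complexity bound and the two results on $s$-rectangular sets. Theorems 1–3 and Corollary 1 carry the same numbers as their counterparts in Ho et al. (2018), and their proofs are self-contained.

Three later papers are closely related. Ho et al. (2021) simplify the original proof but still analyze LP bases. Ho et al. (2026) use strong duality to reduce the inverse problem to a univariate concave maximization, which they solve in time $\mathcal O(S\log S)$. Zhong & Ye (2026, Appendix C.1) pass to a transportation LP and track its minimizers as a multiplier varies. The use of a multiplier for this problem is therefore known. In particular, our level appears, after rescaling, in Proposition 1 of Ho et al. (2026). What we add is an invariant that verifies the original algorithm directly, with no auxiliary problem to derive or solve.

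The underlying ideas are classical. Splitting a variable at a kink of its cost comes from separable programming (Charnes & Lemke, 1954). Lemma 1 is a discrete bathtub principle (Lieb & Loss, 2001), and the passage from penalized to constrained optimality is that of Everett (1963). Sweeping a parameter of the objective goes back to Gass & Saaty (1955), and sorting by slope is standard for multiple-choice knapsack problems (Sinha & Zoltners, 1979; Zemel, 1980).

Section 2 defines the updates. Sections 3 and 4 treat $s,a$-rectangular and $s$-rectangular sets, and Section 5 compares the argument with earlier ones. The proofs are in Appendix A.

**Notation:** $\Delta^S$ is the probability simplex in $\mathbb R^S$, and $\|x\|_{1,w}=\sum_i w_i|x_i|$ for weights $w>0$. Running times count arithmetic operations and comparisons.

## 2. Robust Bellman Updates

Fix a state, a discount factor $\gamma$ and a value function $v\in\mathbb R^S$. Action $a$ has a reward $r_a$, nominal transition probabilities $\bar p_a\in\Delta^S$ and weights $w_a>0$. With $z_a=r_a\mathbf 1+\gamma v$, nature's response to a budget $\xi\ge0$ has the value

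$$q_a(\xi)=\min_{p\in\Delta^S}\{z_a^{\mathsf T}p:\ \|p-\bar p_a\|_{1,w_a}\le\xi\}.\tag{1}$$

The $s,a$-rectangular update has one budget per action and equals $\max_a q_a(\kappa_a)$. The $s$-rectangular update has a shared budget $\kappa\ge0$ and equals

$$\max_{d\in\Delta^A}\ \min_{\xi\in\mathbb R^A_+}\Big\{\sum_a d_a\,q_a(\xi_a):\ \sum_a\xi_a\le\kappa\Big\}.\tag{2}$$

## 3. Homotopy for $s,a$-rectangular Sets

This section concerns a single action, so we omit its subscript. For $\lambda\ge0$, define the *level*

$$m(\lambda)=\min_{1\le j\le S}\,(z_j+\lambda w_j).$$

Let $\mathcal R$ be any set of states that contains a minimizer for every $\lambda\ge0$. The basic algorithm takes all states, and Section 3.1 makes a smaller choice.

A *move* transfers mass from a donor $i$ to a receiver $j\in\mathcal R$ with $z_j<z_i$. There are two types.

| Type | Budget $c$ used per unit of mass | Feasible while |
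|---|---|---|
| C1 | $w_j+w_i$ | $0\le p_i\le\bar p_i$ and $p_j\ge\bar p_j$ |
| C2 (only if $w_j>w_i$) | $w_j-w_i$ | $p_i\ge\bar p_i$ and $p_j\ge\bar p_j$ |

The *slope* of a move is $(z_j-z_i)/c<0$. Its *price* is the negative of its slope.

> **Algorithm 1: Homotopy method (Ho et al., 2018).**
>
> 1. Set $p\leftarrow\bar p$, $n\leftarrow1$ and $(X_1,Q_1)\leftarrow(0,z^{\mathsf T}\bar p)$.
> 2. Sort the moves by increasing slope. Among equal slopes, put the C1 moves first and then the C2 moves by increasing donor weight.
> 3. Take each move in turn. If it is feasible, transfer the largest mass $\delta$ that keeps it feasible. If $\delta>0$, set $X_{n+1}\leftarrow X_n+c\,\delta$ and $Q_{n+1}\leftarrow Q_n+(z_j-z_i)\,\delta$, and increase $n$ by one.
> 4. Return $X_{1\ldots n}$ and $Q_{1\ldots n}$.

The original calls the moves bases (see Appendix B.1), leaves the restriction to negative slopes implicit, and marks the constant tail of $q$ by an extra point at infinity. It assumes that no slopes tie. The tie rule in Step 2 removes this assumption.

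**Example 1.** *Some tie rule is needed. Let $z=(3,1,0)$, $w=(1,1,2)$ and $\bar p=(1,0,0)$. The C2 move $2\to3$ and the C1 moves $1\to2$ and $1\to3$ all have slope $-1$. Taken in this order, they leave all the mass in state 2, where it stays. The final value is 1, although $q(3)=0$.*

For the analysis, split each $p_i$ between a *base bin* $i^-$ and a *surplus bin* $i^+$. Their contents and *heights* are

$$y_{i^-}(p)=\min\{p_i,\bar p_i\},\qquad y_{i^+}(p)=\max\{p_i-\bar p_i,0\},\qquad h_{i^\pm}(\lambda)=z_i\pm\lambda w_i .$$

The base bin $i^-$ is *full* if it holds $\bar p_i$. The level is the height of the lowest surplus bin, so only base bins can lie below it. Throughout, "above" and "below" are strict.

The *source* of a move is $i^-$ for type C1 and $i^+$ for type C2. Its *target* is $j^+$. By the table, a feasible move pours the whole content of its source into its target and changes no other bin. A move with source $b$ and price $\mu$ satisfies

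$$h_b(\lambda)-h_{j^+}(\lambda)=c\,(\mu-\lambda).\tag{3}$$

In fact, the moves are exactly the pairs $(b,j^+)$ with $j\in\mathcal R$ for which $h_b-h_{j^+}$ is strictly decreasing and has a positive root. That root is the price.

**Definition.** A distribution $p$ is *settled at $\lambda$* if every bin above the level $m(\lambda)$ is empty and every bin below it is full.

**Lemma 1.** *If $p$ is settled at $\lambda\ge0$, then it minimizes $F_\lambda(p)=z^{\mathsf T}p+\lambda\|p-\bar p\|_{1,w}$ over $\Delta^S$.*

The reason is that $F_\lambda$ is, up to a constant, the average height of the mass (Appendix A.1).

**Lemma 2.** *While Algorithm 1 processes a move of price $\mu$, including at all intermediate points of the transfer, $p$ is settled at $\mu$. The final $p$ is settled at $0$.*

As the price falls, a bin can rise above the level only by crossing a surplus bin. That crossing is a move, and the move empties it. Appendix A.2 gives the induction. The main theorem follows directly from the two lemmas (Appendix A.3).

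**Theorem 1.** *The output of Algorithm 1 satisfies $q(X_k)=Q_k$ for $k=1,\ldots,n$. The function $q$ is affine on each interval $[X_k,X_{k+1}]$ and constant on $[X_n,\infty)$. Stopping the algorithm when it has spent the budget $\xi$, or at termination if $\xi>X_n$, gives a minimizer in (1).*

### 3.1. Complexity

Suppose that the weights take at most $C$ values. As in Algorithm 3 of Ho et al. (2018), scan the states in order of increasing $z_i$, and put a state in $\mathcal R$ if its weight is smaller than all earlier weights. Then $|\mathcal R|\le C$. Every state $i$ has some $j\in\mathcal R$ with $z_j\le z_i$ and $w_j\le w_i$. Hence $\mathcal R$ always attains the level, and Theorem 1 applies.

**Corollary 1.** *Constructing this set $\mathcal R$ and running Algorithm 1 takes time $\mathcal O(CS\log(CS))$. The output has $n\le S+C-1\le CS$ points.*

The count holds because no bin is poured out twice (Appendix A.4).

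## 4. Bisection for $s$-rectangular Sets

The least budget that brings action $a$ down to the value $u$ is

$$q_a^{-1}(u)=\min_{p\in\Delta^S}\{\|p-\bar p_a\|_{1,w_a}:\ z_a^{\mathsf T}p\le u\},$$

where $\min\emptyset=\infty$. For $\xi\ge0$, the definitions give

$$q_a^{-1}(u)\le\xi\iff q_a(\xi)\le u.\tag{4}$$

Let $X^a,Q^a$ be the output of Algorithm 1 for action $a$. By Theorem 1, $q_a^{-1}$ interpolates the points $(Q^a_k,X^a_k)$ linearly. It is zero for $u\ge Q^a_1$ and infinite below the last value of $Q^a$, which is $\min_i z_{a,i}$. It is nonincreasing and convex because the slopes in Algorithm 1 are negative and sorted.

Write $G(u)=\sum_a q_a^{-1}(u)$. Ho et al. (2018) replace (2) by

$$\min\{u\in\mathbb R:\ G(u)\le\kappa\}.\tag{5}$$

The following is their exact bisection method (their Algorithm 4), with the boundary case made explicit. The policy uses the reciprocal slopes of their Theorem 4, here all taken from one common interval.

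> **Algorithm 2: Bisection over breakpoints.**
>
> 1. Let $u_1=\max_a\min_i z_{a,i}$. Let $u_1<\cdots<u_N$ be the distinct values $Q^a_k\ge u_1$, so that $G(u_N)=0$.
> 2. If $G(u_1)\le\kappa$, set $u^\star=u_1$, and let $d^\star$ put all its weight on an action that attains the maximum in Step 1.
> 3. Otherwise, bisect on the index to find $k$ with $G(u_k)>\kappa\ge G(u_{k+1})$. Solve $G(u^\star)=\kappa$ on $[u_k,u_{k+1}]$ by linear interpolation, and set
> $$d^\star_a=\frac{q_a^{-1}(u_k)-q_a^{-1}(u_{k+1})}{G(u_k)-G(u_{k+1})}.$$
> 4. Return $u^\star$, $d^\star$ and the budgets $\xi^\star_a=q_a^{-1}(u^\star)$.

**Theorem 2.** *Problems (2) and (5) both have the optimal value $u^\star$, and $(d^\star,\xi^\star)$ is a saddle point of (2).*

The proof in Appendix A.5 adds up one supporting line for each action.

### 4.1. Computational Complexity

**Theorem 3.** *If each $q_a^{-1}$ is given by at most $K$ breakpoints, then Algorithm 2 takes time $\mathcal O(KA\log(KA))$. Consequently, if each $w_a$ takes at most $C$ values, then the value of (2), an optimal decision rule and worst-case transition probabilities can be computed exactly in time $\mathcal O(CSA\log(CSA))$.*

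The operation count is in Appendix A.6.

## 5. Comparison of Proofs

The table lists the main steps by which each paper handles nature's weighted $L_1$ problem.

| Paper | Method analyzed | Main steps |
|---|---|---|
| Ho et al. (2018; 2021) | Homotopy | Lift to an LP, count active constraints, classify and differentiate the bases, show that none is missed, and treat dominated receivers separately |
| Ho et al. (2026) | Dual breakpoint search | Apply strong LP duality, eliminate dual variables, and count and search the breakpoints of the dual objective |
| Zhong & Ye (2026) | Multiplier scan | Pass to a transportation LP, track the minimizing indices, locate the critical multiplier, and construct an optimal transport matrix |
| This paper | Homotopy | Check the sign of each term of one sum (Lemma 1), and maintain one invariant (Lemma 2) |

The two arguments from 2026 concern other algorithms. To obtain Theorem 1 from either, one would still have to show that a single pass through the sorted moves stays optimal. Lemma 2 supplies this step, and the only other ingredient it needs is Lemma 1. For Theorem 2, the original proof exchanges a maximum with a minimum and then justifies the policy separately through subgradient conditions. The explicit saddle point replaces both steps.

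## 6. Conclusion

The homotopy method is correct because it never leaves mass above the level and never removes mass from below it. This invariant also explains why two types of move suffice, how to order tied moves, and why dominated receivers can be dropped.

## A. Technical Results

### A.1. Proof of Lemma 1

Since $p_i=y_{i^-}+y_{i^+}$ and $|p_i-\bar p_i|=\bar p_i-y_{i^-}+y_{i^+}$, we have $F_\lambda(p)=\lambda w^{\mathsf T}\bar p+\sum_b h_b(\lambda)\,y_b(p)$. The contents of the bins sum to one, so every $p'\in\Delta^S$ satisfies

$$F_\lambda(p')-F_\lambda(p)=\sum_b\big(h_b(\lambda)-m(\lambda)\big)\big(y_b(p')-y_b(p)\big).$$

A bin above the level is empty under $p$ and can only gain mass. A bin below the level is full and can only lose mass. Every term is therefore nonnegative. $\square$

### A.2. Proof of Lemma 2

Choose $\lambda_0>0$ larger than every price and so large that all base bins are below the level. Then $\bar p$ is settled at $\lambda_0$. List $\lambda_0$, the distinct prices and $0$ in decreasing order, and let $\mu>\lambda$ be consecutive entries. Assume inductively that $p$ is settled at $\mu$ before the moves of price $\mu$, if there are any.

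*The moves of price $\mu$ keep $p$ settled at $\mu$ and leave their sources empty.* A move with an empty source changes nothing. If the source is nonempty, it is not above the level. The target $j^+$ is not below the level, and by (3) the two have equal height. Hence both are at the level. It follows that $j^-$ is below the level and full, so $p_j\ge\bar p_j$. For type C1, the bin $i^+$ is above the level and empty, so $p_i\le\bar p_i$. For type C2, the nonempty source gives $p_i>\bar p_i$. The move is thus feasible and empties its source. It changes only bins at the level, so $p$ stays settled throughout.

No later move of price $\mu$ refills a source. Base bins are never targets. A move into $i^+$ has type C1 or a donor lighter than $i$, so the tie rule puts it before the moves out of $i^+$.

*After these moves, $p$ is settled at $\lambda$.* Let $b$ be above the level at $\lambda$, so that $h_b(\lambda)>h_{j^+}(\lambda)$ for some $j\in\mathcal R$. If this inequality also holds at $\mu$, then $b$ is above the level at $\mu$. Otherwise $(b,j^+)$ is a move with price in $(\lambda,\mu]$, and this price must be $\mu$. In both cases $b$ is empty.

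A base bin below the level at $\lambda$ is also below it at $\mu$, because $h_{i^-}$ is decreasing and $m$ is increasing. It is therefore full. $\square$

### A.3. Proof of Theorem 1

During the $k$-th nonzero transfer, the point $(\|p-\bar p\|_{1,w},\,z^{\mathsf T}p)$ traverses the segment from $(X_k,Q_k)$ to $(X_{k+1},Q_{k+1})$. By Lemmas 1 and 2, each $p$ on the way minimizes $F_\mu$ for some $\mu>0$. No distribution at most as far from $\bar p$ can then have a smaller objective value, so $q(\|p-\bar p\|_{1,w})=z^{\mathsf T}p$. The final $p$ minimizes $F_0(p)=z^{\mathsf T}p$ over all of $\Delta^S$, so it is optimal for every $\xi\ge X_n$. $\square$

### A.4. Proof of Corollary 1

Constructing $\mathcal R$ takes one sort of the states. Algorithm 1 sorts at most $2CS$ moves and spends constant time on each.

After a move of price $\mu$, its source stays empty during the remaining moves of that price (Appendix A.2). By (3), the source is above the level at every smaller price, so by Lemma 2 it stays empty for good. Each bin is thus the source of at most one nonzero transfer.

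Only the $S$ base bins and the surplus bins of $\mathcal R$ ever hold mass. Moreover, $\mathcal R$ contains a minimizer of $z$, and neither bin of that state is a source. Hence $n-1\le S+|\mathcal R|-2$. Finally, $S+C-1\le CS$ because $(S-1)(C-1)\ge0$. $\square$

### A.5. Proof of Theorem 2

The function $G$ is nonincreasing and is infinite below $u_1$. In Step 3 it is affine and strictly decreasing on $[u_k,u_{k+1}]$. In both cases, therefore, $u^\star$ solves (5). In particular, $\xi^\star$ is feasible in (2). By (4), $q_a(\xi_a^\star)\le u^\star$ for all $a$, so no $d$ earns more than $u^\star$ against $\xi^\star$.

Now let $\xi$ be feasible in (2), and put $t_a=q_a(\xi_a)$. It remains to show that $\sum_a d^\star_a t_a\ge u^\star$. In Step 2, the chosen action has $t_a\ge\min_i z_{a,i}=u^\star$.

In Step 3, $d^\star\in\Delta^A$ because each $q_a^{-1}$ is nonincreasing. Let $-\sigma<0$ be the slope of $G$ on $[u_k,u_{k+1}]$. On this interval $q_a^{-1}$ is affine with slope $-\sigma d^\star_a$. By (4) and convexity,

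$$\xi_a\ \ge\ q_a^{-1}(t_a)\ \ge\ \xi^\star_a-\sigma d^\star_a\,(t_a-u^\star).$$

Summing over $a$ and using $\sum_a\xi_a\le\kappa=\sum_a\xi_a^\star$ gives $\sum_a d^\star_a t_a\ge u^\star$. $\square$

### A.6. Proof of Theorem 3

Algorithm 2 sorts at most $KA$ numbers. It then evaluates all the functions $q_a^{-1}$ at $\mathcal O(\log(KA))$ points, and a linear scan does this in time $\mathcal O(KA)$ per point. Corollary 1 supplies the input, with $K\le CS$, in time $\mathcal O(CSA\log(CS))$. Running Algorithm 1 again for each action, up to the budget $\xi_a^\star$, gives the transition probabilities within the same bound. $\square$

## B. Remarks on the Algorithm

Neither remark is used in the proofs above.

### B.1. Moves and Bases

A basis of type C1 or C2 in Ho et al. (2018) fixes each component $k$ other than the donor and the receiver at $0$ or $\bar p_k$. Under their assumption of no ties, every nonzero transfer in Algorithm 1 has this form.

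Indeed, base bins are full or empty between moves. Suppose that $k^+$ were nonempty during a nonzero transfer from $b$ to $j^+$. Then $k\in\mathcal R$, and the bins $b$, $j^+$ and $k^+$ would all be at the level. This gives a second move of the same price: from $b$ to $k^+$ if $w_k=w_j$, and between $j^+$ and $k^+$ otherwise.

### B.2. Arbitrary Weights

The invariant also recovers the $\mathcal O(S\log S)$ bound that Ho et al. (2026) obtain for their method. By Appendix A.4, only the first move out of each bin can transfer mass. Tied moves with the same source may be ordered freely, so it suffices to list one move of highest price per bin.

Let $\mathcal R$ contain one state for each linear piece of $m$ on $[0,\infty)$. These pieces can be read off the convex hull of the $S$ points $(w_j,z_j)$, which is computable in time $\mathcal O(S\log S)$ (Graham, 1972). By (3), a bin that is at the level at $\tau$ has no move of price greater than $\tau$. This identifies the moves to list:

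- For $i^-$ with $z_i>m(0)$, find the root of the strictly decreasing function $h_{i^-}-m$ by binary search over the pieces. List the move to a piece that is active at this root.
- For $j^+$ with $j\in\mathcal R$, list the move to the piece immediately to the left of its own, if there is one.

All other bins are never sources or never hold mass. The list has fewer than $2S$ moves, so Algorithm 1 takes time $\mathcal O(S\log S)$. By Theorem 3, the exact $s$-rectangular update then takes time $\mathcal O(SA\log(SA))$ for arbitrary positive weights.
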